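# The Pass Complexity of Facility Location with Solution-Sized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric facility location when the $n$ points and their opening costs arrive in a stream in arbitrary order, and the distance between two stored points can be evaluated. The aim is to use memory close to the number of facilities that the instance needs, without being told this number. Let $k_\beta$ be the fewest facilities in a $\beta$-approximate solution, and let $k_{\rm OPT}=k_1$. We prove the following for polynomially bounded integer distances and costs, and for randomized algorithms that hold their output in memory.

Three passes and $k_{\rm OPT}\operatorname{polylog}n$ words suffice for a constant factor approximation. Two passes do not: they require an overhead of $\tilde\Omega(\sqrt n)$ over $k_{\rm OPT}$.

For every fixed $\beta>1$, the best overhead over $k_\beta$ for an $\ell$-pass $O(\beta)$-approximation is $n^{\Theta(1/\ell^2)}$, up to polylogarithmic factors. Hence $\Theta(\sqrt{\log n/\log\log n})$ passes are necessary and sufficient for memory $k_\beta\operatorname{polylog}n$.

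Finally, memory $k_{\rm OPT}\operatorname{polylog}n$ and polylogarithmically many passes cannot give any constant ratio below $3$.

## 1 Introduction

An algorithm that reads a large data set sequentially and returns a clustering needs enough memory to hold the centers. For $k$-median, little more is required: one pass and $k\operatorname{polylog}n$ words give a constant factor approximation [4]. That algorithm is told $k$, so it knows from the start how much memory it may take.

In facility location, the number of centers is part of the answer. We are given points $X$ in a metric space and an opening cost $f(x)$ for each point. We seek a nonempty $F\subseteq X$ that minimizes

$$\operatorname{cost}(F)=\sum_{y\in F}f(y)+\operatorname{service}(X,F),\qquad \operatorname{service}(Y,F)=\sum_{x\in Y}d(x,F).$$

Write OPT for the minimum. Chang [3] showed that even estimating OPT in $\ell$ passes takes $\Omega(n/\ell)$ bits in the worst case. He therefore measured memory against the size of a solution. His algorithm makes $3(\ell-1)$ passes, has ratio $O(\ell)$, and uses $\tilde O(k^*n^{2/\ell})$ memory, where $k^*$ is the number of facilities that it happens to open. He asked whether this memory bound can be lowered, and whether $k^*$ can be replaced by the size of an optimal solution.

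If a bound on the number of facilities is supplied, standard tools solve the problem in two passes (Lemmas 3 and 9 below). The difficulty is to discover how much memory the instance warrants without first using more. Trying bounds in geometric progression costs an overhead of $n^{\Theta(1/\ell)}$, as in Chang's tradeoff. We determine how much of this cost is necessary.

### 1.1 Our Results and Techniques

**The model.** The stream is $X=(x_1,\dots,x_n)$, in the same arbitrary order in every pass. Costs are integers in $[1,\Delta]$ and distances are integers in $[0,\Delta]$, so several points may share a location. The algorithm knows $n$ and $\Delta\ge n$, and can evaluate the distance between two points in its memory. A word holds one point or $O(\log\Delta)$ bits. The output is read from the final memory, and names facilities by their positions in the stream. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log\Delta$.

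For $\beta\ge1$ let

$$k_\beta=\min\{|F|:\operatorname{cost}(F)\le\beta\,\mathrm{OPT}\},\qquad k_{\rm OPT}=k_1 .$$

Thus $k_\beta$ is the smallest value that Chang's $k^*$ could take for any algorithm of ratio $\beta$. An algorithm has *overhead* $\sigma$ over $k_\beta$ if its memory on each instance is at most $\sigma k_\beta$.

**Three passes.** Every point has a radius within which an optimal solution must open a facility. Many well separated points of small radius therefore certify that $k_{\rm OPT}$ is large. Our first pass collects a polylogarithmic sample that detects such points in every prefix of the stream.

Computing the radius of a sampled point takes one full cycle through the stream, and that cycle ends just as the second pass returns to the point. The second pass can therefore raise its memory budget as it goes, always in time for the prefix it has read. The third pass chooses the facilities.

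**The exponent $1/\ell^2$.** For $\beta>1$, a single hidden expensive point can make many facilities unnecessary. An algorithm must rule out such a point before it takes more memory. With memory $K$ it can either estimate OPT or improve its upper bound on OPT by a factor of about $K$. If the memory grows by $\sigma$ per round, then $t$ rounds improve the bound by $\sigma\cdot\sigma^2\cdots\sigma^t$. This gives the quadratic exponent. A hierarchy of set disjointness instances shows that no algorithm does substantially better.

#### 1.1.1 Summary of Results

1. Section 2 gives a randomized three-pass $O(1)$-approximation using $\tilde O(k_{\rm OPT})$ words.
2. Section 3 gives, for fixed $\beta\ge1$ and every $\ell$, a randomized $\ell$-pass $O(\beta)$-approximation using $\tilde O\big(k_\beta\min\{n^{O(1/\ell)},\Delta^{O(1/\ell^2)}\}\big)$ words.
3. Section 4 proves three lower bounds.
   - A two-pass constant factor approximation has overhead $\Omega(\sqrt n)$ over $k_{\rm OPT}$, counted in bits.
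   - For fixed $\beta>1$, both exponents in item 2 are optimal up to constant factors.
   - For infinitely many $n$ and $\Delta=4n$, ratio $3-\varepsilon$ requires $n^{\Omega(1/\log\log n)}/\ell$ bits on some instance with $k_{\rm OPT}=1$.

The approximation constants and the powers of $\log\Delta$ are large, and we have not optimized them.

### 1.2 Related Work

The closest work is Chang's [3]. Fotakis [7] gave a one-pass constant factor algorithm that stores only its currently open facilities. In that setting only the demands are streamed, and the memory is not bounded in terms of $k_{\rm OPT}$. Czumaj et al. [6] estimate OPT in small space for uniform costs in Euclidean space, by importance sampling of radii. We know of no earlier constant-pass algorithm with memory $\tilde O(k_{\rm OPT})$ in the present model, and of no earlier tight tradeoff for $k_\beta$.

Offline, the optimal polynomial time ratio is $1.463\ldots$ under standard assumptions [8, 9, 15].

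We use several known ideas. The radii are a variant of those of Mettu and Plaxton [12]. Their sum was related to OPT by Bădoiu et al. [1] for uniform costs, and by Berns, Hegeman and Pemmaraju [2] for general costs. We select centers by Meyerson's rule [13], as in [4].

Sampling items and discarding those that acquire many later neighbors is the method of Cormode, Dark and Konrad [5] for estimating independent sets. The selection of candidate facilities in Lemma 3 follows Chang. Charging a price per facility is the Lagrangian method of Jain and Vazirani [10].

### 1.3 Review of radii and online sampling

This section proves the versions of known tools that we need. Let $B(x,r)=\{y\in X:d(x,y)\le r\}$, and note that $1\le\mathrm{OPT}\le\Delta^2$. Let $L=\lceil\log_2\Delta\rceil$. In the upper bounds we may enlarge $\Delta$, so we assume that $L$ exceeds a large absolute constant. Let $\mathcal R$ be the set of the $O(L)$ powers of two in $[\Delta^{-3},\Delta^3]$.

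*With high probability* (w.h.p.) means with failure probability at most $\Delta^{O(1)}e^{-L^2}$.

Suppose that $\xi_1,\dots,\xi_m\in[0,1]$ are random variables, and $p_i$ is the mean of $\xi_i$ given the past. Then w.h.p.

$$\tfrac12\sum p_i-L^2\ \le\ \sum\xi_i\ \le\ 2\sum p_i+L^2. \tag{1}$$

This follows from Markov's inequality, since $\exp\sum(\xi_i-2p_i)$ and $\exp\sum(p_i/2-\xi_i)$ have expectation at most $1$.

**Definition 1** *The* radius *$\rho(x)$ is the least $r$ such that some $y\in B(x,r)$ has $f(y)\le r|B(x,r)|$. We call this $y$ the* witness *of $x$. Let $\hat\rho(x)$ be the least power of two that is at least $\rho(x)$.*

The condition is monotone in $r$, and $1/n\le\rho(x)\le f(x)$. To compute $\hat\rho(x)$ for a stored point $x$, we record the size and the least cost of $B(x,r)$ for each $r\in\mathcal R$. This takes $O(L)$ words and one look at every point, in any order.

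**Lemma 1**

*(a) $|\rho(x)-\rho(x')|\le d(x,x')$.*

*(b) Every optimal solution $O$ satisfies $d(x,O)\le4\rho(x)$ for all $x$.*

*(c) $\mathrm{OPT}/5\le\sum_x\rho(x)\le3\,\mathrm{OPT}$.*

PROOF: Part (a) follows from $B(x,r)\subseteq B(x',r+d(x,x'))$.

For (b), let $r=\rho(x)$ and suppose $d(x,O)>4r$. Each point of $B(x,r)$ is farther than $3r$ from $O$ and within $2r$ of the witness $y$. Opening $y$ saves more than $r|B(x,r)|\ge f(y)$, a contradiction.

For the upper bound in (c), let $C$ be the set of points served by $o\in O$, and put $a=(f(o)+\operatorname{service}(C,\{o\}))/|C|$. At least half of $C$ lies within $2a$ of $o$. For $x\in C$, the ball of radius $d(x,o)+2a$ around $x$ contains these points and $o$. Hence $\rho(x)\le d(x,o)+2a$. Now sum over $x$ and $o$.

For the lower bound, scan the points by nondecreasing radius. Select $x$ if no previously selected point is within $2\rho(x)$, and open the witnesses of the selected points. Every point $z$ is then served within $3\rho(z)$.

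The balls $B(x,\rho(x))$ of selected points are disjoint. Each $z$ in such a ball has $\rho(z)\ge\rho(x)/2$: otherwise $z$ was scanned before $x$, and a selected point within $2\rho(z)$ of $z$ would have blocked $x$. So the witnesses cost at most $2\sum_z\rho(z)$ in total. □

The procedure **Sample**$(\phi)$ reads a sequence $Y$ of points. It starts with $S=\emptyset$ and adds each arriving $y$ to $S$ with probability $p_y=\min\{1,d(y,S)/\phi\}$, where $d(y,\emptyset)=\infty$.

**Lemma 2** *Fix $Y\subseteq X$, $\phi>0$ and a nonempty $T\subseteq X$. With high probability, both $\operatorname{service}(Y,S)$ and $\phi|S|$ are $O(\operatorname{service}(Y,T)+|T|L^3\phi)$.*

PROOF: Group the points of $Y$ by their nearest point in $T$ and by the dyadic range of $d(y,T)$, treating $0$ as its own range. There are $O(|T|L)$ groups.

Once a member of a group has been added, each later member has $\phi p_y\le3d(y,T)$. The probability that the values $p_y$ in a group accumulate to $L^2$ with no member added is at most $e^{-L^2}$. Thus w.h.p.

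$$\phi\sum_y p_y\le3\operatorname{service}(Y,T)+O(|T|L^3\phi).$$

Every $y$ ends within $\phi p_y$ of $S$, and (1) gives $|S|\le2\sum p_y+L^2$. □

**Lemma 3** *Given a nonempty $S\subseteq X$ with $V=\operatorname{service}(X,S)$, one pass and $O(|S|L)$ words suffice to find a solution of cost at most $12\,\mathrm{OPT}+13V$.*

PROOF: Assign each point to a nearest $s\in S$, and count the number $n_s$ of points assigned to $s$. Also store a cheapest point of $B(s,r)$ for each $s\in S$ and $r\in\mathcal R\cup\{0\}$. Consider the instance on the stored points with demand $n_s$ at $s$ and no other demand.

Let $O$ be optimal for $X$, and let $o\in O$. Among the recorded balls around the point of $S$ nearest to $o$, take the smallest that contains $o$. Its stored point $o'$ has $f(o')\le f(o)$ and $d(o,o')\le3d(o,S)$. Hence $d(s,o')\le4d(s,o)$ for all $s\in S$.

Since $\sum_s n_sd(s,O)\le\operatorname{service}(X,O)+V$, the stored instance has optimum at most $4(\mathrm{OPT}+V)$. The algorithm of [12] is a $3$-approximation for metric facility location with nonnegative demands, and it runs in linear space. Apply it to the stored instance. Moving the demands back to their original points adds at most $V$. □

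## 2 The Algorithm: Three-Pass FL

**Theorem 4** *With probability at least $1-1/n$,* **Three-Pass FL** *outputs a solution of cost $O(\mathrm{OPT})$ and uses $O(k_{\rm OPT}\log^{19}\Delta)$ words. It is given no information about $k_{\rm OPT}$ or $\mathrm{OPT}$.*

Write $k=k_{\rm OPT}$ and $X_t=\{x_1,\dots,x_t\}$. By Lemma 3, it is enough to find, in two passes, a set of $\tilde O(k)$ points with service cost $O(\mathrm{OPT})$.

**Definition 2** *A point $x$ is* $r$-forced *if $8\hat\rho(x)\le r$. For $i\le t$, the* forward count *of $x_i$ at time $t$ and radius $r$ is $|\{j:i\le j\le t,\ d(x_i,x_j)\le r\}|$. Let $A_{r,w}(t)$ be the set of points of $X_t$ whose forward count at time $t$ and radius $r$ is at most $w$.*

We will use two facts:

$$A_{r,w}(t)\text{ contains at most }kw\text{ points that are }r\text{-forced}; \tag{2}$$

$$\text{at most }48\,\mathrm{OPT}/r\text{ points of }X\text{ are not }r\text{-forced}. \tag{3}$$

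For (2), fix an optimal solution with $k$ facilities. By Lemma 1(b), the $r$-forced points served by one facility are pairwise within distance $r$. If more than $w$ of them belonged to $A_{r,w}(t)$, the earliest would have forward count above $w$. For (3), a point that is not $r$-forced has $\rho(x)>r/16$, and Lemma 1(c) applies.

Algorithm **Three-Pass FL**:

1. **First pass.** For all $r,w,q\in\mathcal R$ with $w\ge1\ge q$, run the following *sampler*.

   Mark each arriving point independently with probability $q$. Hold the marked points with their forward counts at radius $r$, and drop a point when its count exceeds $w$. If $L^6$ points are held at the end of a step, *freeze*: add and drop nothing further. Call the final set $Q_{r,w,q}$.

   For every held point, start computing $\hat\rho$ at its arrival. This computation continues after freezing and into the second pass.

2. **Second pass.** At time $t$, let the *budget* $K(t)$ be the maximum of $1$ and of all values $1/(qw)$ for which $Q_{r,w,q}\cap X_t$ contains at least $L^3$ points that are $r$-forced.

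   An *epoch* is a maximal interval on which $K(t)$ is constant. On each epoch, with budget $K$, run a fresh copy of **Sample**$(\phi)$ for every $\phi\in\mathcal R$. Halt a copy if it reaches $KL^{17}$ points. Let $S$ be the union of the sets produced by all copies.

3. **Third pass.** Apply Lemma 3 to $S$.

**Remarks** When the second pass reaches a held point $x_i$, that point has seen $x_i,\dots,x_n$ and then $x_1,\dots,x_{i-1}$. So $\hat\rho(x_i)$ is known, and $K(t)$ can be computed at time $t$. The budget is a nondecreasing power of two, and it depends only on the coins of the first pass. Until it freezes, a sampler holds exactly the marked points of $A_{r,w}(t)$.

Lemma 5 shows that the budget never exceeds $k$, yet controls the sets $A_{r,w}$. Lemmas 6 and 7 use this to bound the service cost of $S$.

**Lemma 5** *With high probability, the following hold for all $t$ and all $r,w\in\mathcal R$ with $w\ge1$.*

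*(a) $K(t)\le k$.*

*(b) $|A_{r,w}(t)|\le8L^6\max\{K(t)w,\ \mathrm{OPT}/r\}$.*

*(c) The number of $r$-forced points in $A_{r,w}(n)\cap X_t$ is at most $\max\{8L^3K(t)w,\ \mathrm{OPT}/(rL^2)\}$.*

PROOF: Fix $r$ and $w$. Write $A(t)$ for $A_{r,w}(t)$, and "forced" for $r$-forced. For every $q$ and $t$, apply (1) to the number of marks in each of four fixed sets:

- the unforced points;
- $A(t)$;
- the forced points of $A(t)$;
- the forced points of $A(n)\cap X_t$.

All these bounds hold w.h.p.

(a) Suppose $1/(qw)>k$. By (2), each $A(\tau)$ contains at most $2+L^2<L^3$ marked forced points. Since $Q_{r,w,q}$ is contained in some $A(\tau)$, this sampler never contributes to the budget.

For the other two parts we use the following observation:

> (∗) If a sampler has frozen by time $t$ and marks at most $L^6/2$ unforced points, then $K(t)\ge1/(qw)$.

Indeed, its final set lies in $X_t$ and contains at least $L^6/2$ forced points.

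(b) Suppose that $a=|A(t)|$ exceeds the bound. Choose a power of two $q$ with $4L^6\le qa<8L^6$. Then $1/n\le q<1$, so this sampler exists. Also $1/(qw)>K(t)$ and $q\,\mathrm{OPT}/r<1$.

At least $2L^6-L^2\ge L^6$ points of $A(t)$ are marked, so the sampler has frozen by time $t$. By (3), it marks at most $96+L^2$ unforced points. This contradicts (∗).

(c) Suppose that the number $g$ of these points exceeds the bound. Choose a power of two $q$ with $4L^3\le qg<8L^3$. Again the sampler exists and $1/(qw)>K(t)$. The number of marked unforced points is at most

$$96q\,\mathrm{OPT}/r+L^2\le96\,qgL^2+L^2\le768L^5+L^2\le L^6/2 .$$

By (∗), the sampler has not frozen by time $t$. Its final set therefore consists of the marked points of $A(\tau)$ for some $\tau\ge t$.

Forward counts only grow, so $A(n)\cap X_t\subseteq A(\tau)$. Hence the final set contains at least $2L^3-L^2\ge L^3$ forced points of $X_t$. This gives $K(t)\ge1/(qw)$, a contradiction. □

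From now on, fix an outcome of the first pass that satisfies Lemma 5. This fixes the epochs, and there are at most $L+1$ of them.

**Lemma 6** *For every $t$ there is a set $T\subseteq X_t$ with $|T|=O(K(t)L^9)$ and $\operatorname{service}(X_t,T)\le L^8\,\mathrm{OPT}$.*

PROOF: Let $K=K(t)$.

**Claim** If $T$ is nonempty and $V=\operatorname{service}(X_t,T)>L^8\,\mathrm{OPT}$, then adding some point of $X_t$ to $T$ lowers $V$ by at least $\theta=V/(KL^8)$.

PROOF OF CLAIM: Suppose not. For $x\in X_t$ with $d(x,T)>0$, take $r\in\mathcal R$ with $4r\le d(x,T)<8r$. Adding $x$ saves at least $2r$ for each point of $X_t\cap B(x,r)$. Hence

$$1\le|X_t\cap B(x,r)|<\theta/(2r).$$

Let $w$ be the power of two in $(\theta/(2r),\theta/r]$. Then $1\le w\le\Delta^3$ and $x\in A_{r,w}(t)$. By Lemma 5(b), the points with this value of $r$ contribute at most

$$8r\cdot8L^6\max\{K\theta/r,\ \mathrm{OPT}/r\}=64V/L^2$$

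to $V$. There are only $O(L)$ values of $r$, so the contributions sum to less than $V$. This is a contradiction. □

Start with $T=\{x_1\}$, for which $V\le\Delta^2$, and apply the claim for as long as possible. Each step multiplies $V$ by at most $1-1/(KL^8)$, so there are $O(KL^9)$ steps. □

Lemma 6 loses a polylogarithmic factor in cost. We use it only to show that certain copies of **Sample** are never halted. The constant ratio comes from Lemma 5(c), which takes advantage of centers chosen in later epochs.

**Lemma 7** *With high probability, $\operatorname{service}(X,S)=O(\mathrm{OPT})$.*

PROOF: For an epoch $I$ with budget $K$, let $\phi_I\in\mathcal R$ satisfy

$$\frac{\mathrm{OPT}}{2KL^8}<\phi_I\le\frac{\mathrm{OPT}}{KL^8}.$$

These values decrease from each epoch to the next. Consider the copies **Sample**$(\phi_I)$, one per epoch, run without the halting rule. Let $S^\circ$ be the union of their sets.

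Apply Lemma 2 with the set $T$ that Lemma 6 gives for the last time in $I$. It shows that w.h.p. the copy for $I$ takes $O(KL^{16}+KL^{12})$ points, which is fewer than $KL^{17}$. So the halting rule does not affect these copies, and $S^\circ\subseteq S$.

For $r\in\mathcal R$ with $1/4\le r<\phi_I$, let $w(I,r)$ be the power of two in $[L^2\phi_I/r,\,2L^2\phi_I/r)$. It lies in $[1,\Delta^3]$.

**Claim** With high probability, for all such $I$ and $r$, every point $x$ of epoch $I$ with $d(x,S^\circ)>2r$ belongs to $A_{r,w(I,r)}(n)$.

PROOF OF CLAIM: Fix a point $x$ of epoch $I$ outside this set. Then $B(x,r)$ contains more than $w(I,r)$ points from $x$ onward, and all of them lie in $I$ or in later epochs.

If $d(x,S^\circ)>2r$, each of these points arrived at distance more than $r$ from the current set of its copy, and was not added. Given the past, a point arriving at such a distance is added with probability at least $r/\phi_I$. So the event has probability at most $(1-r/\phi_I)^{w(I,r)}\le e^{-L^2}$. Take a union bound over $x$ and $r$. □

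By Lemma 1(c), the points with $d(x,S^\circ)\le16\hat\rho(x)$ contribute at most $96\,\mathrm{OPT}$ to the service cost.

For any other point $x$, let $I$ be its epoch, and let $r$ be the power of two with $2r<d(x,S^\circ)\le4r$. Then $r>4\hat\rho(x)$. Both sides are powers of two, so $x$ is $r$-forced. Also $r\ge1/4$. Finally $r<\phi_I$, because **Sample**$(\phi_I)$ leaves every point of $I$ within distance $\phi_I$. The claim now places $x$ in $A_{r,w(I,r)}(n)$.

Apply Lemma 5(c) at the last time in $I$. The number of such points with given $I$ and $r$ is at most

$$\max\Big\{\frac{16L^5K\phi_I}{r},\ \frac{\mathrm{OPT}}{rL^2}\Big\}=\frac{\mathrm{OPT}}{rL^2}.$$

They contribute at most $4\,\mathrm{OPT}/L^2$. There are $O(L^2)$ pairs $(I,r)$, so the total is $O(\mathrm{OPT})$. □

**Proof of Theorem 4:** Lemmas 3 and 7 bound the cost. The $O(L^3)$ samplers use $O(L^7)$ words each. The budgets of the epochs are distinct powers of two, and each is at most $k$ by Lemma 5(a). They therefore sum to at most $2k$, which gives $|S|=O(kL^{18})$. The third pass uses $O(kL^{19})$ words. □

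## 3 Memory Close to the Smallest Approximate Solution

The parameter $k_\beta$ can be far smaller than $k_{\rm OPT}$, since an optimal solution may open many facilities that together save little.

**Theorem 8** *There is an absolute constant $C$ with the following property. For every fixed $\beta\ge1$ and every $\ell\ge1$, there is an $\ell$-pass algorithm that, with probability at least $1-1/n$, outputs a solution of cost $O(\beta)\,\mathrm{OPT}$ using*

$$\tilde O\big(k_\beta\cdot\min\{n^{C/\ell},\ \Delta^{C/\ell^2}\}\big)$$

*words.*

We need two subroutines. Below, $c_1,c_2\ge1$ are absolute constants.

**Lemma 9** *Given $b\in[1,n]$, one pass and $\tilde O(b)$ words suffice to find a set $S$ such that w.h.p. $\operatorname{service}(X,S)\le c_1\min_{|F|\le b}\operatorname{cost}(F)$.*

PROOF: Run **Sample**$(\phi)$ for all $\phi\in\mathcal R$, halt each copy at $bL^4$ points, and take the union. Let $F$ attain the minimum. Apply Lemma 2 with $T=F$ to a copy whose $\phi$ is within a factor two of $\operatorname{cost}(F)/(bL^3)$. That copy takes $O(bL^3)$ points, so it is not halted, and its service cost is $O(\operatorname{cost}(F))$. □

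Let $\Phi=\{0\}\cup\{\phi\in\mathcal R:\phi\le\Delta^2\}$, and let $\mathrm{OPT}_\phi=\min_F(\operatorname{cost}(F)+\phi|F|)$.

**Lemma 10** *Given $S$ and an integer $N\ge1$, three passes and $\tilde O(|S|+N)$ words suffice to compute $V=\operatorname{service}(X,S)$ and numbers $E_\phi$, $\phi\in\Phi$, such that w.h.p.*

$$\mathrm{OPT}_\phi\le E_\phi\le c_2(\mathrm{OPT}_\phi+V/N).$$

PROOF: Treat all $\phi$ in parallel, using the radii for the costs $f+\phi$. Lemma 1 applies to them, as its proof does not use integrality. Thus $P=\sum_x\hat\rho(x)$ lies in $[\mathrm{OPT}_\phi/5,\ 6\,\mathrm{OPT}_\phi]$.

In the first pass, compute $V$ and $\hat\rho(s)$ for each $s\in S$. For a point $x$ with nearest point $s\in S$, put $u(x)=2(\hat\rho(s)+d(x,s))$. Lemma 1(a) gives

$$\hat\rho(x)\le u(x)\le4\rho(x)+6d(x,S).$$

Hence $Z=\sum_xu(x)\le12\,\mathrm{OPT}_\phi+6V$.

In the second pass, compute $Z$ and use reservoir sampling to draw $NL^2$ independent points with probabilities $u(x)/Z$. In the third pass, compute $\hat\rho$ for these points.

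Let $Y$ be $Z$ times the sample average of $\hat\rho(x)/u(x)$. By (1), w.h.p. $P/2-Z/N\le Y\le2P+Z/N$. So $E_\phi=10(Y+Z/N)$ satisfies the lemma with $c_2=360$. □

Set $\gamma=3c_2\beta$ and $\lambda=2c_1c_2\gamma$. The algorithm takes an integer parameter $\sigma\ge2$.

Algorithm **Sparse FL**:

Initialize $K_1\leftarrow1$ and $U_1\leftarrow2\Delta^2$. For $t=1,2,\dots$, do:

1. Apply Lemma 9 with $b=\min\{n,\max\{K_t,\sigma^t\}\}$ to obtain $S$.
2. Apply Lemma 10 with $N=\lceil4c_2\lambda\sigma^t\rceil$. Set $U_{t+1}\leftarrow E_0+V/N$.
3. If $V\le\lambda U_{t+1}$, apply Lemma 3 to $S$ and stop.
4. Otherwise take the largest $\phi\in\Phi$ with $E_\phi\le\gamma U_{t+1}$. Set $K_{t+1}\leftarrow\gamma U_{t+1}/\phi$, and discard $S$.

**Proof of Theorem 8:** Assume that all subroutine calls succeed. Then $U_t\ge\mathrm{OPT}$ for all $t$, and

$$U_{t+1}\le c_2\,\mathrm{OPT}+\frac{V}{2\lambda\sigma^t}. \tag{4}$$

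If the algorithm stops, (4) gives $V\le\lambda c_2\,\mathrm{OPT}+V/2$. By Lemma 3, the output then costs $O(\beta)\,\mathrm{OPT}$.

**Claim** At the start of round $t$, some solution with at most $K_t$ facilities costs at most $\gamma U_t$. Moreover, $K_t\le6c_2k_\beta$ and $\sigma^{t-1}\le k_\beta$.

PROOF OF CLAIM: This is clear for $t=1$. Suppose that round $t$ does not stop, and write $U=U_{t+1}$.

If $k_\beta\le\sigma^t$, Lemma 9 would give $V\le c_1\beta\,\mathrm{OPT}\le\lambda U$, and the round would stop. So $\sigma^t<k_\beta$.

Let $\phi_0$ be the power of two in $(\beta U/(2k_\beta),\ \beta U/k_\beta]$. It belongs to $\Phi$, because $1\le U<V/\lambda\le\Delta^2/\beta$. We have

$$\mathrm{OPT}_{\phi_0}\le\beta\,\mathrm{OPT}+\phi_0k_\beta\le2\beta U,$$

and so $E_{\phi_0}\le c_2(2\beta U+U)\le\gamma U$. Step 4 therefore picks some $\phi\ge\phi_0$, and $K_{t+1}\le6c_2k_\beta$.

A solution $F$ attaining $\mathrm{OPT}_\phi$ has $\operatorname{cost}(F)+\phi|F|\le\gamma U$. Thus it costs at most $\gamma U$ and has at most $K_{t+1}$ facilities. □

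By the claim, every round uses $\tilde O(\sigma k_\beta)$ words. It remains to count the rounds.

In round $t$, the claim and Lemma 9 give $V\le c_1\gamma U_t=\lambda U_t/(2c_2)$. This has two consequences:

- If round $t$ does not stop, then $V>\lambda\,\mathrm{OPT}$, and so $U_t>2c_2\,\mathrm{OPT}$.
- By (4), $U_{t+1}\le c_2\,\mathrm{OPT}+U_t/(2\sigma^t)$.

If round $t+1$ does not stop either, then $c_2\,\mathrm{OPT}<U_{t+1}/2$, and hence $U_{t+1}<U_t/\sigma^t$. So if none of the first $t$ rounds stops, then

$$\sigma^t<n\qquad\text{and}\qquad\sigma^{t(t-1)/2}\le2\Delta^2 .$$

Each round takes four passes, and Lemma 3 takes one more. The number of passes is therefore

$$O\Big(1+\min\Big\{\frac{\log n}{\log\sigma},\ \sqrt{\frac{\log\Delta}{\log\sigma}}\Big\}\Big).$$

Take $\sigma=\lceil\min\{n^{C/\ell},\Delta^{C/\ell^2}\}\rceil$. If $\ell\le\sqrt C$, then $\sigma\ge n$ and we can store the whole stream. Otherwise the number of passes is $O(\ell/\sqrt C)$, which is at most $\ell$ for large $C$. □

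## 4 Lower Bounds for Multiple Pass Facility Location

The lower bounds count bits of memory. They use fixed metric spaces with $O(n)$ locations, which the algorithm may know in advance. Computation and random bits are free. Each success probability covers both the output and the memory bound.

Alice holds the first part of the stream and Bob holds the second. They simulate an algorithm by exchanging its memory states. A point of cost $\Delta$ is called *expensive*.

### 4.1 Two passes are not enough

**Theorem 11** *Fix an integer $\alpha\ge1$. Suppose that on every instance, with probability at least $9/10$, a two-pass algorithm outputs an $\alpha$-approximate solution and uses at most $\sigma k_{\rm OPT}$ bits. Then $\sigma=\Omega(\sqrt{n/\alpha})$.*

The proof is a round elimination argument in the style of [14]. After one pass the algorithm cannot tell whether many facilities are needed, so its memory must still be small. In the second pass it then does not know which facilities to keep.

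PROOF: Let $h=\lfloor\sqrt{n/(200\alpha)}\rfloor$, which we may assume is large. Put $m=h^2$ and $W=100\alpha h$. The locations are a hub and the pairs $(j,b)\in[m]\times\{0,1\}$. Distinct locations are at distance $1$.

Alice has independent uniform strings $y,z\in\{0,1\}^m$. She puts a point of cost $1$ at the hub. For each $j$ she puts two points at $(j,z_j)$, one of cost $3$ and one expensive, in an order given by $y_j$.

Split $[m]$ into $h$ consecutive blocks of size $h$. Bob has an independent uniform index $a_i$ in each block $i$, and bits $b_1,\dots,b_h$. He puts $W$ expensive points at each $(a_i,b_i)$. Expensive points at the hub pad the stream to length $n$. We consider two distributions.

- *Unmatched:* $b_i\ne z_{a_i}$ for all $i$. A point of cost $3$ saves only $2$, so the hub alone is optimal and $k_{\rm OPT}=1$.
- *Matched:* $b_i=z_{a_i}$ for all $i$. Only the hub and Bob's locations are worth opening, so $k_{\rm OPT}\le h+1$. Also $\mathrm{OPT}\le1+3h+2m\le6m$.

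In the matched case, an $\alpha$-approximate solution opens no expensive point, and it misses at most $6\alpha m/W=0.06h$ of Bob's locations. It therefore reveals $y_{a_i}$ for at least $0.94h$ indices $i$.

Let $\omega$ denote the algorithm's coins, and let $M_1,M_2,M_3$ be the three states exchanged. Replace $M_1$ or $M_2$ by $\bot$ if it has more than $\sigma$ bits, and replace $M_3$ by $\bot$ if it has more than $\sigma(h+1)$ bits. After a $\bot$, all later messages are $\bot$. The entropies of the messages are then at most $\sigma+1$, $\sigma+1$ and $\sigma(h+1)+1$. Put $\eta=\sqrt{(\sigma+1)/h}$.

*The first pass.* Write $z_a=(z_{a_1},\dots,z_{a_h})$. Since $a$ is independent of $(z,M_1,\omega)$, the chain rule gives

$$H(z_a\mid\omega,M_1,a)\ \ge\ \frac1h\sum_{j=1}^mH(z_j\mid z_{<j},\omega,M_1)\ \ge\ h-\eta^2 .$$

By Pinsker's inequality, replacing $z_a$ with an independent uniform string changes the law of $(\omega,M_1,a,z_a)$ by at most $\eta$ in total variation. So the laws of $(\omega,M_1,a,b)$ in the two cases are within $2\eta$ of each other.

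This tuple determines $M_2$. In the unmatched case $\Pr[M_2=\bot]\le0.1$, so in the matched case $\Pr[M_2=\bot]\le0.1+2\eta$. Thus, in the matched case, with probability at least $0.8-2\eta$ no message is $\bot$ and the output is correct. For a uniform $i$, Bob can therefore guess $y_{a_i}$ with probability at least $0.94(0.8-2\eta)$.

*The second pass.* Stay in the matched case, and let $\Pi=(\omega,z,M_1,M_2,M_3)$. Given $(\omega,z)$, the messages form a deterministic protocol on the independent inputs $y$ and $a$. Hence $y$ and $a$ are independent given $\Pi$. Bob sends only $M_2$, so

$$I(a;\Pi)\le\sigma+1,\qquad I(y;\Pi)\le2h(\sigma+1).$$

Let $e_j=|\Pr[y_j=1\mid\Pi]-1/2|$. Bob's guess depends only on $(\Pi,a)$, so it is correct with probability at most $1/2+\mathrm E[e_{a_i}]$.

The coordinates of $y$ are independent, as are those of $a$. Superadditivity of mutual information, with the inequalities of Pinsker and Jensen, gives two bounds:

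- The average of $\mathrm E[e_j]$ over $j\in[m]$ is at most $\eta$.
- On average over $i$ and $\Pi$, the law of $a_i$ given $\Pi$ is within $\eta$ of uniform on its block.

Hence $\mathrm E[e_{a_i}]\le2\eta$ for a uniform $i$.

We conclude that $0.94(0.8-2\eta)\le1/2+2\eta$. So $\eta>0.06$, and $\sigma=\Omega(h)$. □

### 4.2 The exponent $1/\ell^2$ is optimal

We use the theorem of Kalyanasundaram and Schnitger [11]: a public-coin protocol that decides, with constant advantage, whether two subsets of $[m]$ are disjoint must exchange $\Omega(m)$ bits. It has the following consequence, for an absolute constant $\delta>0$ and all large $m$.

> (D) There is a distribution $\mu_m$ on disjoint pairs with the following property. Any protocol that accepts with probability at least $0.6$ under $\mu_m$, and accepts each intersecting pair with probability at most $1/3$, uses more than $\delta m$ bits.

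Indeed, the protocols with at most $\delta m$ bits that meet the second condition form a compact convex set. By [11], each of them accepts some disjoint pair with probability below $0.6$. The minimax theorem then gives $\mu_m$.

**Theorem 12** *Fix $\alpha\ge1$ and $\beta>1$, and let $\sigma\ge1$. Suppose that on every instance, with probability at least $2/3$, an $\ell$-pass algorithm uses at most $\sigma k_\beta$ bits and outputs an $\alpha$-approximate solution. Then*

$$\sigma=\Omega\Big(\frac1\ell\min\big\{n^{1/(40\ell)},\ \Delta^{1/(400\ell^2)}\big\}\Big).$$

*The same holds if the algorithm only outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$.*

PROOF: Let $J=20\ell$ and $\tau=\lfloor\min\{n^{1/(2J)},\Delta^{1/J^2}\}\rfloor$. We show that $\sigma=\Omega(\tau/\ell)$. We may assume that $\tau$ exceeds a large constant depending on $\alpha$ and $\beta$. Define

$$m_i=\tau^i,\qquad D_J=\tau^{J+1},\qquad D_{i-1}=\tau m_iD_i\quad(2\le i\le J).$$

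The metric is a star. For $1\le i\le J$, level $i$ consists of $m_i$ leaves at distance $D_i$ from the hub. All distances are at most $2D_1\le\tau^{J^2}\le\Delta$.

The hub carries a point of cost $1$. Each level carries a set disjointness instance, encoded as in [3]. Both players put one point at every leaf. A player's point is expensive if the leaf belongs to that player's set, and has cost $1$ otherwise. This uses at most $\tau^{2J}\le n$ points, and we pad with expensive points at the hub.

If the sets are disjoint on every level, then $\mathrm{OPT}\le2\tau^J$. Call an output *low* if its cost, or its value, is at most $2\alpha\tau^J$.

**Claim** If the sets on level $i$ intersect, then no correct output is low, and $k_\beta\le2m_i$.

PROOF OF CLAIM: Some leaf on level $i$ has only expensive points, so $\mathrm{OPT}\ge D_i>2\alpha\tau^J$.

Take an optimal solution, close its facilities on the levels beyond $i$, and open the hub if it is not open. The cost rises by at most

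$$1+2\sum_{j>i}m_jD_j\le5D_i/\tau\le(\beta-1)\,\mathrm{OPT}.$$

At most one facility remains at each location, so at most $1+m_1+\dots+m_i\le2m_i$ remain in all. □

Let $s_i=2\sigma m_i$ for $0\le i\le J$. Consider the $2\ell$ memory states at the ends of the players' parts. Let $\mathcal E_i$ be the event that one of the following occurs:

- Some state is longer than $s_{i-1}$, and the first such state is longer than $s_i$.
- No state is longer than $s_{i-1}$, and the output is low.

The players can decide $\mathcal E_i$ with $O(\ell s_{i-1})$ bits. They exchange states until one is longer than $s_{i-1}$, and its holder announces whether it is longer than $s_i$. If no such state occurs, both learn the output. If the output is a solution, each says whether it contains one of their expensive points. If it does, it is not low. If it does not, both can compute its cost.

Draw the input of each level $i$ independently from $\mu_{m_i}$. With probability at least $2/3$ the output is low. In that case $\mathcal E_i$ holds unless some state has length in $(s_{i-1},s_i]$. These intervals are disjoint, so at least $J-2\ell=0.9J$ of the events hold. Hence $\Pr[\mathcal E_i]\ge0.6$ for some $i$.

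Fix this $i$. Given two subsets of $[m_i]$, the players place them on level $i$, draw the other levels with public coins, and accept if $\mathcal E_i$ occurs. Under $\mu_{m_i}$ they accept with probability at least $0.6$.

If the subsets intersect, the claim shows that $\mathcal E_i$ implies either too much memory or a wrong output. The players then accept with probability at most $1/3$. By (D), $\ell\sigma m_{i-1}=\Omega(m_i)$, which means $\sigma=\Omega(\tau/\ell)$. □

Theorems 8 and 12 together give the following.

**Corollary 13** *Let $\Delta=n^{O(1)}$, and fix $\beta>1$. For an $O(\beta)$-approximation in memory $k_\beta\operatorname{polylog}n$, $\Theta(\sqrt{\log n/\log\log n})$ passes are necessary and sufficient.*

### 4.3 Ratios below 3

The last bound shows that the constant in Theorem 4 cannot be brought down to the offline value, even with many more passes.

**Theorem 14** *Fix $0<\varepsilon<1$. For infinitely many $n$, with $\Delta=4n$, the following holds. Suppose that an $\ell$-pass algorithm outputs a $(3-\varepsilon)$-approximate solution with probability at least $2/3$ on every instance. Suppose also that it uses at most $s\ge1$ bits with probability at least $2/3$ whenever $k_{\rm OPT}=1$. Then $\ell s\ge n^{\Omega(1/\log\log n)}$.*

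PROOF: Let $v$ be large, let $q$ be a prime in $[30v/\varepsilon,\,60v/\varepsilon]$, and put $W=q^{3v}$. Alice and Bob hold subsets $A,B\subseteq\{0,1\}^v\subseteq\mathbb F_q^v$. Let $P$ be the multilinear polynomial over $\mathbb F_q$ that agrees with the indicator of $A$ on $\{0,1\}^v$.

The locations are a hub, *cells* and *sites*. A cell is a pair $(u,b)\in\mathbb F_q^v\times\mathbb F_q$. A site is a triple $(t,\Lambda,g)$, where $t\in\{0,1\}^v$, $\Lambda$ is a line through $t$, and $g$ is a polynomial of degree at most $v$ on $\Lambda$ with $g(t)=1$. There are at most $W$ sites.

The site $(t,\Lambda,g)$ is at distance $1$ from the cells $(u,g(u))$ with $u\in\Lambda\setminus\{t\}$, and at distance $3$ from all other cells. The hub is at distance $3$ from every cell. All other distances between distinct locations are $2$. This is a metric, since two steps of length $1$ always end within distance $2$.

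Alice puts $W$ expensive points at each cell $(u,P(u))$. Bob puts a point of cost $1$ at the hub and one point at each site $(t,\Lambda,g)$. That point costs $3vW$ if $t\in B$, and is expensive otherwise. Thus $n=\Theta(q^{4v})$. The hub alone costs less than $\Delta$, so no optimal solution opens an expensive point.

Suppose that $A\cap B=\emptyset$. For a site with $t\in B$ we have $P(t)=0\ne g(t)$, so $g$ and $P$ agree on at most $v$ points of $\Lambda$. Relative to the hub alone, this site saves at most $2vW+2$, which is less than its cost minus $1$. Hence the hub alone is optimal. So $k_{\rm OPT}=1$ and $\mathrm{OPT}\ge3Wq^v$.

Suppose instead that $t\in A\cap B$. Open the hub and the sites $(t,\Lambda,P|_\Lambda)$ for all lines $\Lambda$ through $t$. The cost is at most

$$1+3vW\,\frac{q^v-1}{q-1}+W(q^v-1)+5W\le(1+\varepsilon/3)Wq^v .$$

A $(3-\varepsilon)$-approximate solution then costs less than $3Wq^v$.

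The players simulate the algorithm. They answer "intersecting" if a state exceeds $s$ bits or the output costs less than $3Wq^v$. Alice knows the location of every point, so she can test the cost once Bob says whether the output contains one of his expensive points. This decides disjointness with $O(\ell s)$ bits, so $\ell s=\Omega(2^v)$. Since $\log n=\Theta(v\log v)$, the theorem follows. □

## 5 Conclusion

For polynomially bounded inputs, the number of passes needed to approximate facility location in solution-sized memory depends on which solution sets the size. With polylogarithmic overhead, it is exactly three for an optimal solution. It is $\Theta(\sqrt{\log n/\log\log n})$ for the smallest $\beta$-approximate solution, for any fixed $\beta>1$.

Two quantities remain undetermined. The first is the best ratio achievable in memory $\tilde O(k_{\rm OPT})$ with few passes, which we have placed only between $3$ and a large constant. The second is the best overhead for two passes, where we have not proved an upper bound to match $\Omega(\sqrt n)$.
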